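\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{From Stability to Uniform Convergence:\\ Sharp Distribution-Dependent Rates for Stochastic Convex Optimization}
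\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic convex optimization with arbitrary Lipschitz losses in dimension $d$. We ask how many samples are needed to reach excess risk $\eps$ if the output must also lie in a set, which may depend on the distribution, on which empirical and population risks are uniformly $\eps$-close. The answer is
\[
\tilde\Theta\Big(\frac1{\eps^2}+\min\Big\{\frac{d^{1/4}}{\eps^{3/2}},\ \frac1{\eps^4}\Big\}\Big).
\]
The upper bound is attained by a randomly weighted version of Gradient Descent (GD), and the lower bound holds for every learner. In particular, uniform convergence accounts for learning at the optimal rate $1/\sqrt n$ up to dimension $d\approx n$, where its error on the unit ball is already constant, and no further. The upper bound rests on a theorem that needs no convexity: an algorithm that is stable with respect to the weights of its examples, when run with random weights, satisfies two-sided uniform convergence on its typical outputs.
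\end{abstract}

\section{Introduction}

Learning algorithms often generalize in models that are large enough to fit noise. A common explanation is that the algorithm uses only part of the model. Its output falls in a smaller class, and throughout that class the training error is a good estimate of the test error. Nagarajan and Kolter \cite{NK} formulated the most permissive version of this explanation, in which the class may depend on both the algorithm and the distribution, and gave examples where it fails. Stochastic convex optimization (SCO) is a natural setting in which to measure how far it can reach. In SCO, $O(1/\eps^2)$ samples suffice for learning in any dimension, by a stability argument \cite{BE,SSSS}, while uniform convergence on the unit ball takes $\tilde\Theta(d/\eps^2)$ samples \cite{SSSS,Fel}.

Amir, Livni and Srebro \cite{ALS} showed that GD on the empirical risk stays near GD on the population risk, so its output lies in a ball with a distribution-dependent center. For generalized linear losses, uniform convergence on that ball gives the optimal rate. Their work raises the question of how this tool compares with stability in general. At the optimal rate the ball has constant radius, so for general convex losses it is no simpler than the unit ball. Is their result, then, special to generalized linear models? Or is there a better class than a ball, one that works for every convex loss?

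\paragraph{Our main result} We determine the sample complexity of learning by distribution-dependent uniform convergence in SCO, up to logarithmic factors, over all learners and all classes. With $n\gtrsim1/\eps^2$ samples, the best uniform convergence error of a learner with excess risk $\eps$ is
\[
\min\Big\{\frac{\sqrt d}{\eps^2n^2},\ \frac1{\eps\sqrt n}\Big\},
\]
up to logarithmic factors and an additive $\tilde O(\eps)$. Consider learners with the optimal excess risk $\eps\asymp1/\sqrt n$. For $d\le n$, uniform convergence holds at the optimal rate $\tilde O(1/\sqrt n)$, with no structural assumption on the loss. For larger $d$ its error is about $\sqrt d/n$, which becomes constant only at $d\approx n^2$.

\paragraph{From Stability to Uniform Convergence} Stability is usually regarded as an alternative to uniform convergence. We derive the second from the first. Suppose that changing the weight of one example by $\Delta$ moves the output of an algorithm by at most $\beta\Delta$, and run the algorithm with independent uniform weights. Then for \emph{any} Lipschitz loss, convex or not, its typical outputs form a set on which uniform convergence holds with error
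\[
\tilde O\big(1/\sqrt n+\beta+\beta\sqrt{d/n}\big).
\]
For $d\le n$ this matches the usual stability bound, up to logarithms. That bound compares the output only with its own training set, whereas this one compares every typical output with every typical sample.

\paragraph{Context and Insights} Shalev-Shwartz et al.\ \cite{SSSS} showed that uniform convergence in SCO can fail even near the population minimizer. Feldman \cite{Fel} showed that uniform convergence and empirical risk minimization both fail already for $d=O(n)$. Carmon, Livni and Yehudayoff \cite{CLY} proved that all empirical risk minimizers learn from $\tilde O(d/\eps+1/\eps^2)$ samples. Our sample complexity has a much milder dependence on $d$ than either of these.

Dauber et al.\ \cite{DFKL} showed that a distribution-dependent regularizer cannot confine SGD to a statistically simple set. They require a set to be simple for \emph{every} distribution. We follow \cite{NK} and test it on the distribution being learned. Negrea, Dziugaite and Roy \cite{NDR} recover uniform convergence in some problems by replacing the output with a surrogate, while our sets contain the output itself. Finally, Livni \cite{Liv} and Attias et al.\ \cite{ADHLR} used fingerprinting \cite{BUV} to show that accurate learners in SCO must correlate with their examples. Our lower bound uses the same correlation.

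\section{Problem Setup and Background}

Let $\W$ be the Euclidean unit ball of $\R^d$ and let $\Z$ be a standard Borel space. A loss is a measurable function $f:\W\times\Z\to\R$ that is $1$-Lipschitz in $w$, normalized so that $f(0;z)=0$. We extend it to $\R^d$ as $\min_{v\in\W}\{f(v;z)+\|w-v\|\}$, which preserves the Lipschitz constant and convexity. For a distribution $D$ and a sample $S=(z_1,\dots,z_n)\sim D^n$, write
\[
F_D(w)=\E_{z\sim D}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i).
\]
A learner $\A$, possibly randomized, receives the functions $f(\cdot\,;z_i)$ and returns a point of $\W$. Its \emph{excess risk} is $\E F_D(\A(S))-\min_\W F_D$. Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Distribution-dependent uniform convergence.}

\begin{definition}\label{def:uc}
A learner $\A$ is \emph{$(\gamma,\delta)$-uniform} on $D$ if there is a fixed set $K\subseteq\W$ such that
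\[
\bP\big[\A(S)\in K\big]\ge1-\delta\qquad\text{and}\qquad
\bP\Big[\sup_{w\in K}|F_S(w)-F_D(w)|\le\gamma\Big]\ge1-\delta .
\]
The set may depend on $\A,f,D$ and $n$. When $\delta=1/10$ we say \emph{$\gamma$-uniform}.
\end{definition}

For deterministic learners this is \cite[Definition 3.3]{NK}, up to a factor of two in $\delta$. The requirement is two-sided, as are the guarantees given by covering numbers and Rademacher complexity. Its one-sided version is satisfied by a sublevel set of $F_D$, and so only restates that the learner succeeds.

\subsection{Gradient Descent (with random weights).}

A \emph{weighted sample} is a sequence $x=((z_j,s_j))_{j\le n}$ in $\Omega^n$, where $\Omega=\Z\times[0,1]$. Let $\mu$ be its law when the $z_j\sim D$ and the $s_j\sim\mathrm{Unif}[0,1]$ are all independent. Random weighting of this kind is familiar from the weighted bootstrap \cite{NR}.

\begin{definition}
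A measurable map $\Phi$ from $\Omega^n$ to a separable Hilbert space is \emph{$\beta$-stable} if, for each $j$, it is $\beta$-Lipschitz in $s_j$ and does not depend on $z_j$ when $s_j=0$.
\end{definition}

Any algorithm whose output moves by at most $\beta$ when an example is deleted gives such a map. Keep each $z_j$ independently with probability $s_j$, and take the expected output.

For convex $f$ and a step size $\eta$, let $f^\eta(w;z)=\min_v\{f(v;z)+\|w-v\|^2/2\eta\}$ be the Moreau envelope. It is convex, $1$-Lipschitz and $1/\eta$-smooth, and $f-\eta/2\le f^\eta\le f$. \emph{Weighted GD} draws uniform weights once, forms $\hat F(w)=\frac2n\sum_js_jf^\eta(w;z_j)$, and runs
\begin{equation}\label{eq:gd}
w_{t+1}=\mathrm{Proj}_\W\big(w_t-\eta\nabla\hat F(w_t)+\sigma\xi_t\big),\qquad w_0=0,\qquad \bar w=\frac1T\sum_{t=0}^{T-1}w_t,
\end{equation}
where the $\xi_t\sim N(0,I_d)$ are independent. It returns $\bar w$. The smoothing and the noise are used as in private optimization \cite{BFTT}.

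\section{Main Results}

\begin{theorem}\label{thm:gd}
Let $f$ be convex, $\eps\in(0,1)$ and $n\ge40/\eps^2$. Run weighted GD with $\eta=\eps/10$, $T=\lceil40/\eps^2\rceil$ and $\sigma\in\{0,(Td)^{-1/2}\}$. For every $D$ its excess risk is at most $\eps$, and it is $\gamma$-uniform with
\[
\gamma=C\log^5n\cdot\Big(\frac1{\sqrt n}+\frac{\sqrt d}{\eps^2n^2}\Big)\quad\text{if }\sigma=(Td)^{-1/2},
\qquad\qquad
\gamma=\frac C{\eps\sqrt n}\quad\text{if }\sigma=0 .
\]
\end{theorem}

The first bound follows from a structural result that makes no reference to convexity or to optimization. Below, $I$ denotes mutual information.

\begin{theorem}\label{thm:stab}
Let $f$ be any loss, not necessarily convex, and let $\delta\in(0,1/2]$. Let $\Phi:\Omega^n\times\R^m\to\W$ be $\beta$-stable in its first argument and $d^{-1/2}$-Lipschitz in its second. Consider the learner that returns $w=\Phi(X,\xi)$, where $X$ is its sample with uniform random weights and $\xi\sim N(0,I_m)$ is independent. For every $D$, this learner is $(\gamma,\delta)$-uniform with
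\[
\gamma=C\log^5(n/\delta)\cdot\bigg(\frac1{\sqrt n}+\beta+\beta\sqrt{\frac{\min\{d,\ I(w;X)/\delta\}}{n}}\bigg).
\]
\end{theorem}

The map $\Phi$ may ignore $\xi$. For example, with $\eps=\sqrt{40/n}$ and $\sigma=0$, weighted GD has $\beta=O(1/\sqrt n)$. It is therefore $(\gamma,\delta)$-uniform with $\gamma=\tilde O(1/\sqrt n+\sqrt d/n)$ and polylogarithmic dependence on $1/\delta$. Thus the Gaussian noise is not needed at the optimal rate. The random weights are needed in our proof, and we make no such claim for unweighted GD.

Our next result shows that no other learner, and no other choice of set, does substantially better.

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$, $n\ge1/\eps^2$ and $d\ge1$. Suppose that on every finitely supported distribution over convex losses, a learner has excess risk at most $\eps$ and is $\gamma$-uniform. Then
\[
\gamma\ge c\min\Big\{\frac{\sqrt d}{\eps^2n^2\sqrt{\log n}},\ \frac1{\eps\sqrt n}\Big\}-C\eps .
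\]
\end{theorem}

\subsection{Sample Complexity}

Let $n_{\rm UC}(\eps,d)$ be the least $n$ for which some learner has excess risk at most $\eps$ and is $\eps$-uniform on every distribution over convex losses.

\begin{corollary}\label{cor:main}
For all $d$ and all $\eps\le c$, up to factors polylogarithmic in $1/\eps$,
\[
n_{\rm UC}(\eps,d)=\tilde\Theta\Big(\frac1{\eps^2}+\min\Big\{\frac{d^{1/4}}{\eps^{3/2}},\ \frac1{\eps^4}\Big\}\Big).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:gd}, with the better choice of $\sigma$. Learning alone requires $n\ge c/\eps^2$ \cite{NY}, so Theorem~\ref{thm:lower} applies with $\max\{\eps,n^{-1/2}\}=O(\eps)$ in place of $\eps$. It gives $n^2\sqrt{\log n}\ge c\sqrt d/\eps^3$ or $n\ge c/\eps^4$.
\end{proof}

\section{Comparison with uniform convergence in a ball}

It is useful to see what the approach of \cite{ALS}, a ball with a distribution-dependent center, gives for general losses.

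\begin{claim}\label{cl:ball}
If $\Phi:\Omega^n\to\W$ is $\beta$-stable, then the learner $\Phi(X)$ is $\gamma$-uniform with $\gamma=C\big(1/\sqrt n+\beta\sqrt{\min\{d,n\}}\big)$, and $K$ can be taken to be the intersection of $\W$ with a ball.
\end{claim}

\begin{proof}
Let $u=\E\Phi(X)$. Setting $s_j=0$ moves the output by at most $\beta$ and removes its dependence on $(z_j,s_j)$. The Efron--Stein inequality therefore gives $\E\|\Phi(X)-u\|^2\le n\beta^2$. So the set $K$ of points of $\W$ within distance $r=\beta\sqrt{10n}$ of $u$ contains the output with probability at least $0.9$.

Let $G=F_S-F_D$. Then $\E|G(u)|\le1/\sqrt n$. The quantity $\E\sup_{w\in K}|G(w)-G(u)|$ is at most $2r$ by the Lipschitz property, and at most $Cr\sqrt{d/n}$ by Dudley's entropy bound \cite{Dud}. Markov's inequality finishes the proof.
\end{proof}

Weighted GD has $\beta\asymp1/(\eps n)$, which leads to the following sample sizes, ignoring logarithms.

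\begin{center}
\begin{tabular}{l|l|l}
Set $K$ & Sufficient sample size & At $d=1/\eps^2$\\\hline
Unit ball & $d/\eps^2$ & $1/\eps^4$\\
Distribution-dependent ball & $\min\{\sqrt d/\eps^2,\ 1/\eps^4\}$ & $1/\eps^3$\\
Arbitrary set (Corollary~\ref{cor:main}) & $1/\eps^2+\min\{d^{1/4}/\eps^{3/2},\ 1/\eps^4\}$ & $1/\eps^2$
\end{tabular}
\end{center}

When $d=n$ and $\beta\asymp1/\sqrt n$, Claim~\ref{cl:ball} is vacuous and Theorem~\ref{thm:stab} gives the optimal rate. When $d$ is unrestricted, Theorem~\ref{thm:lower} shows that the sample size obtained from the ball cannot be improved.

\section{Technical Overview}

We describe the proof of Theorem~\ref{thm:stab} for $d=n$ and $\beta=1/\sqrt n$, ignoring logarithms. Outputs on two independent samples may then be a constant distance apart, and this can happen in two ways. If all examples push the output in the same direction, a Lipschitz function of the output fluctuates by a constant, but there are few possible outputs. If they push in orthogonal directions, there are exponentially many outputs, but a Lipschitz function fluctuates by only about $\beta$. A union bound handles either case. A general algorithm mixes the two at many scales, in directions that themselves depend on the sample.

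The following lemma separates the scales without identifying these directions.

\begin{lemma}\label{lem:refresh}
Let $\Phi:\Omega^n\to\HH$ be $\beta$-stable, and let $1\le R\le n$ and $q\ge2$ be integers. There is a Markov kernel $Q_R$ on $\Omega^n$ that preserves $\mu$ and has the following properties, where $X\sim\mu$ and $X'\sim Q_R(X,\cdot)$.
\begin{enumerate}
\item[(a)] For every $1$-Lipschitz $g:\HH\to\R$ and every $\lambda\in\R$,
\[
\E\exp\big(\lambda[g(\Phi(X))-g(\Phi(X'))]\big)\le\exp\big(C\lambda^2q^2\beta^2n/R\big).
\]
\item[(b)] There is a function $\mathrm{err}_R\ge0$ with $\E\,\mathrm{err}_R(X)\le26nq\,e^{-q}$ such that, for all $x$ and all measurable $h:\Omega^n\to[0,1]$,
\[
\E[h(X')\mid X=x]\le n^{25qR}\int h\,d\mu+\mathrm{err}_R(x).
\]
\end{enumerate}
\end{lemma}

By (b), the new sample retains only about $R$ bits about the old one. By (a), every Lipschitz function of the output is nonetheless preserved to within $\beta\sqrt{n/R}$. The output itself may move a constant distance.

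We apply these kernels successively with $R=n,n/2,\dots,1$, and use the resulting sequence in place of the nets in a chaining argument \cite{Dud}. (Measuring the levels of a chain by information appears in \cite{AAV}.) At level $R$, averaging over the $n$ examples of $S$ reduces the increment to $\beta/\sqrt R$, and the union bound costs a factor $\sqrt R$. Every level thus contributes $\beta$. For general $d$, the first level pays for a net of $\W$ and contributes $\beta\sqrt{d/n}$. The Gaussian noise in \eqref{eq:gd} replaces $d$ in this term by the mutual information $n\beta^2d$.

To construct $Q_R$, we split the examples into $R$ groups and give each group a clock. As a clock advances, the examples of its group lose their weight and are replaced by fresh ones. The clocks follow a diffusion that is slowed in the directions in which $\Phi$ changes quickly, and this gives (a). No single clock changes $\Phi$ quickly, because the weights in its group move with independent signs. Hence no group can stay unreplaced for long. Once all groups are replaced, only the $R$ clocks remember the old sample, and this gives (b).

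For Theorem~\ref{thm:lower}, each example contains a noisy copy of a hidden vector, with noise drawn from a large finite pool. An accurate output must correlate with the noise of its own examples. Each example also penalizes correlation with a sparse random subset of the pool. These subsets almost never contain the learner's own noise vectors, so they do not help it to remove the noise. Yet a typical sample can be paired with a typical training set so that each of its subsets contains $k$ of that training set's noise vectors. The dimension determines how large $k$ can be.

\appendix
\section{Main Proofs}

We use the standard concentration inequalities of Hoeffding and McDiarmid, and Gaussian concentration, as in \cite{BLM}.

\subsection{Proof of Lemma~\ref{lem:refresh}}

\paragraph{Clocks.} Partition $[n]$ into groups $U_1,\dots,U_R$ of size at most $2n/R$. An \emph{environment} $\theta$ consists of the following independent variables for each $j\in[n]$:
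\begin{itemize}
\item a sequence $(z_{j,k})_{k\in\mathbb Z}$ of i.i.d.\ examples from $D$;
\item a position $y_j$, uniform on $[0,1)$;
\item a displacement $\omega_j$, uniform on $[-2,-1]\cup[1,2]$.
\end{itemize}
Let $\chi(t)=\min\{1,\max\{0,3t-1\}\}$. For clocks $\alpha\in[0,1]^R$ and $j\in U_a$, define
\[
y_j(\alpha)=y_j+\omega_j\chi(\alpha_a),\qquad
x(\theta,\alpha)_j=\big(z_{j,\lfloor y_j(\alpha)\rfloor},\ 2\dist(y_j(\alpha),\mathbb Z)\big).
\]
We use two properties of this construction.
\begin{enumerate}
\item[(F1)] For fixed $\alpha$, the pairs $(z_{j,\lfloor y_j(\alpha)\rfloor},\,y_j(\alpha)\bmod1)$ are i.i.d.\ with law $D\otimes\mathrm{Unif}[0,1)$, and are independent of $\omega$. In particular $x(\theta,\alpha)\sim\mu$.
\item[(F2)] If $\alpha_a\le1/3$ and $\alpha'_a\ge2/3$, then the $U_a$-blocks of $x(\theta,\alpha)$ and $x(\theta,\alpha')$ are independent.
\end{enumerate}
The first holds because $y_j$ is uniform. For the second, $|\omega_j|\ge1$ ensures that a different example is read, and $(y_j+\omega_j)\bmod1$ is uniform given $y_j$.

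Let $\phi(\alpha)=\Phi(x(\theta,\alpha))$. Each weight changes at speed at most $12$, and an example changes only when its weight is zero. Hence $\phi$ is $12\beta|U_a|$-Lipschitz in $\alpha_a$. Lipschitz maps from Euclidean space to a Hilbert space are differentiable almost everywhere. Let $J=J(\theta,\alpha):\R^R\to\HH$ be the derivative of $\phi$, with columns $J_a$. By (F1), the chain rule applies for almost all $(\theta,\alpha)$ and gives
\[
J_a=\chi'(\alpha_a)\sum_{j\in U_a}\pm2\,\omega_j\,\partial_{s_j}\Phi(x(\theta,\alpha)),
\]
where the sign $\pm$ is determined by $y_j(\alpha)\bmod1$. Each term, including the factor $\chi'$, has norm at most $12\beta$. By (F1), the signs of the $\omega_j$ are uniform and independent of everything else in this expression. The Khintchine--Kahane inequality, $(\E\|\sum\pm v_j\|^q)^{1/q}\le(q\sum\|v_j\|^2)^{1/2}$, therefore gives
\[
(\E\|J_a\|^q)^{1/q}\le12\beta\sqrt{2qn/R}\le b/e,\qquad\text{where } b:=50\beta\sqrt{qn/R}.
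\]
From now on $\alpha$ is uniform and independent of $\theta$. Call $(\theta,\alpha)$ \emph{$a$-good} if $\int_0^1\|J_a\|^2d\alpha_a\le b^2$, where the other coordinates are held fixed. By Jensen's and Markov's inequalities,
\begin{equation}\label{eq:goodline}
\bP\big[(\theta,\alpha)\text{ is not $a$-good}\big]\le e^{-q}.
\end{equation}

\paragraph{The kernel.} For fixed $\theta$, define
\[
A(\alpha)=\big(I+b^{-2}J^*J\big)^{-1},\qquad
\mathcal E(u,v)=\int_{[0,1]^R}\ip{A\nabla u}{\nabla v}\,d\alpha\qquad(u,v\in H^1).
\]
The matrix $A$ is measurable, bounded and uniformly positive definite. By the standard theory of Dirichlet forms \cite[Chapter 1]{Dav}, $\mathcal E$ generates a semigroup $(P_\tau)$ of self-adjoint, positivity-preserving contractions on $L^2([0,1]^R)$. It satisfies $P_\tau1=1$, and $\frac{d}{d\tau}\ip{P_\tau u}{v}=-\mathcal E(P_\tau u,v)$ for $\tau>0$ and $v\in H^1$.\footnote{The semigroup is measurable in $\theta$, since its resolvent is the limit of Galerkin approximations in a fixed basis of $H^1$.} The spectral theorem gives
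\begin{equation}\label{eq:smooth}
\mathcal E(P_\tau u,P_\tau u)\le\|u\|_2^2/(2\tau).
\end{equation}
Fix $\tau_0=10^4$. Partition $[0,1]^R$ into $n^R$ equal cubes, and let $\Pi$ be the operator that averages a function over each cube. One \emph{round}, started at a weighted sample $x$, proceeds as follows.
\begin{enumerate}
\item Draw $(\theta,\alpha)$ from its conditional law given $x(\theta,\alpha)=x$.
\item Choose a cube $B$ with probability $(P_{\tau_0}\one_B)(\alpha)$, and draw $\alpha'$ uniformly from $B$.
\item Return $x(\theta,\alpha')$.
\end{enumerate}
If $x\sim\mu$, then $\alpha'$ is uniform and independent of $\theta$, so a round preserves $\mu$. The kernel $Q_R$ consists of $25q$ rounds.

By (F1), the map $(\iota h)(\theta,\alpha)=h(x(\theta,\alpha))$ is an isometry from $L^2(\mu)$ into the $L^2$ space of $(\theta,\alpha)$. The Markov operator of one round is $M=\iota^*P_{\tau_0}\Pi\,\iota$, where $P_{\tau_0}$ and $\Pi$ act separately for each $\theta$.

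\paragraph{Proof of (a).} We use Davies' method of exponential weights \cite{Dav}. Let $\psi=g\circ\Phi$ and $\Psi=\iota\psi=g\circ\phi$. Almost everywhere, and for all $v\in\R^R$,
\[
|\ip{\nabla\Psi}{v}|\le\|Jv\|\le b\ip{A^{-1}v}{v}^{1/2}.
\]
Taking $v=A\nabla\Psi$ shows that $\ip{A\nabla\Psi}{\nabla\Psi}\le b^2$. Thus, for any $u\in L^2$ and $u_\tau=P_\tau u$,
\begin{align*}
\frac d{d\tau}\int e^{2\lambda\Psi}u_\tau^2
&=-2\int e^{2\lambda\Psi}\Big(\ip{A\nabla u_\tau}{\nabla u_\tau}+2\lambda u_\tau\ip{A\nabla u_\tau}{\nabla\Psi}\Big)\\
&\le2\lambda^2\int e^{2\lambda\Psi}u_\tau^2\ip{A\nabla\Psi}{\nabla\Psi}
\le2\lambda^2b^2\int e^{2\lambda\Psi}u_\tau^2,
\end{align*}
where the first inequality completes the square. By Gronwall's inequality, the operator $e^{\lambda\Psi}P_{\tau_0}e^{-\lambda\Psi}$ has norm at most $e^{\lambda^2b^2\tau_0}$.

On each cube, $\Psi$ varies by at most $\sum_a12\beta|U_a|/n=12\beta\le b$. Restricted to a cube $B$, the operator $e^{\lambda\Psi}\Pi e^{-\lambda\Psi}$ has rank one and norm $(\E_Be^{2\lambda\Psi}\,\E_Be^{-2\lambda\Psi})^{1/2}$. By Hoeffding's lemma this is at most $e^{\lambda^2b^2/2}$. Since
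\[
e^{\lambda\psi}Me^{-\lambda\psi}=\iota^*\big(e^{\lambda\Psi}P_{\tau_0}e^{-\lambda\Psi}\big)\big(e^{\lambda\Psi}\Pi e^{-\lambda\Psi}\big)\iota,
\]
we conclude that
\[
\E e^{\lambda(\psi(X)-\psi(X'))}=\big\langle1,(e^{\lambda\psi}Me^{-\lambda\psi})^{25q}1\big\rangle\le\exp\big(25q(\tau_0+1)\lambda^2b^2\big).
\]
This is (a).

\paragraph{Proof of (b).} Say that a round \emph{refreshes} group $a$ if $\alpha_a\le1/3$ and $\alpha_a'\ge2/3$. We first show that every group is very likely to be refreshed.

Let $F$ be a square-integrable function of $(\theta,\alpha)$, let $u=P_{\tau_0}\Pi F$, and let $\bar u$ be the average of $u$ over $\alpha_a$. We have $|\partial_au|^2\le(A^{-1})_{aa}\ip{A\nabla u}{\nabla u}$ and $(A^{-1})_{aa}=1+\|J_a\|^2/b^2$. On almost every $a$-good line in direction $a$, Cauchy--Schwarz therefore gives
\[
|u-\bar u|^2\le\Big(\int_0^1|\partial_au|\,d\alpha_a\Big)^2\le2\int_0^1\ip{A\nabla u}{\nabla u}\,d\alpha_a .
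\]
Integrating and using \eqref{eq:smooth}, we get $\|(u-\bar u)\one_{a\text{-good}}\|_2\le0.01\|F\|_2$. The function $\bar u$ does not depend on $\alpha_a$, and $\|\bar u\|_2\le\|F\|_2$. Hence, for every interval $\Lambda\subseteq[0,1]$,
\begin{equation}\label{eq:spread}
\big\|\one_{\alpha_a\in\Lambda}\one_{a\text{-good}}\,P_{\tau_0}\Pi F\big\|_2\le\big(\sqrt{|\Lambda|}+0.01\big)\|F\|_2 .
\end{equation}

Let $M_a$ be the operator of one round, restricted to the event that $(\theta,\alpha)$ is $a$-good and group $a$ is not refreshed. Then $\ip{h}{M_ah'}$ is the sum of
\[
\big\langle\one_{\alpha_a\in\Lambda}\one_{a\text{-good}}\,\iota h,\ P_{\tau_0}\Pi(\one_{\alpha_a\in\Lambda'}\,\iota h')\big\rangle
\]
over the two pairs $(\Lambda,\Lambda')=([0,\frac13],[0,\frac23))$ and $((\frac13,1],[0,1])$. By (F1), $\|\one_{\alpha_a\in\Lambda}\,\iota h\|_2=\sqrt{|\Lambda|}\,\|h\|_2$. Together with \eqref{eq:spread}, this gives
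\[
\|M_a\|\le\sqrt{\tfrac13}\Big(\sqrt{\tfrac13}+0.01\Big)\sqrt{\tfrac23}+\sqrt{\tfrac23}\Big(\sqrt{\tfrac23}+0.01\Big)<0.96 .
\]
Starting from $\mu$, the probability that all rounds are $a$-good and none refreshes group $a$ is $\ip{1}{M_a^{25q}1}\le0.96^{25q}\le e^{-q}$. Let $\mathrm{err}_R(x)$ be the probability, starting from $x$, that some group is never refreshed. By \eqref{eq:goodline} and stationarity,
\[
\E\,\mathrm{err}_R(X)\le R(25q+1)e^{-q}\le26nq\,e^{-q}.
\]

Now consider the \emph{free} process, in which step 2 draws $\alpha'$ uniformly from $[0,1]^R$. In the true process, $\alpha'$ has conditional density at most $n^R$. So the law of all the rounds has density at most $n^{25qR}$ with respect to their law in the free process.

In the free process, all clocks are uniform and independent of the starting point, by (F1). Given the clocks, the groups evolve independently, and each round preserves the law that $\mu$ assigns to each group. By (F2), a refreshing round replaces a group by an independent draw from that law. So, given any sequence of clocks that refreshes every group, the final sample of the free process has law $\mu$. Consequently, in the true process,
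\[
\E\big[h(X')\one_{\text{all groups refreshed}}\mid X=x\big]\le n^{25qR}\int h\,d\mu .
\]
This holds for all $h$ outside a single null set of starting points. Setting $\mathrm{err}_R=1$ on that set proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

Let $q=\lceil C_0\log(n/\delta)\rceil$ for a sufficiently large absolute constant $C_0$. For a function $\Delta(y,z)$, write
\[
\Delta_S(y)=\frac1n\sum_{i=1}^n\Delta(y,z_i)-\E_{z\sim D}\Delta(y,z).
\]
The first lemma transfers concentration from a single example to the empirical process.

\begin{lemma}\label{lem:transfer}
Let $Y$ have law $\nu$, and suppose that $\E e^{\lambda\Delta(Y,z)}\le e^{\lambda^2v}$ for all $z$ and $\lambda$. There is a set $\Y$ with $\nu(\Y)\ge1-2e^{-q}$ such that, for every $H\ge0$, with probability at least $1-e^{-q}$ over $S$,
\[
\nu\Big\{y\in\Y:\ |\Delta_S(y)|>C\sqrt{vq(H+q)/n}\Big\}\le e^{-H}.
\]
\end{lemma}

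\begin{proof}
Averaging the hypothesis over $\lambda\sim N(0,1/(4v))$ gives $\E\exp(\Delta(Y,z)^2/8v)\le\sqrt2$. Let $\Y=\{y:\E_z\exp(\Delta(y,z)^2/8v)\le e^q\}$. Markov's inequality gives the bound on $\nu(\Y)$.

For $y\in\Y$, Jensen's inequality gives $\E_z\exp(\Delta(y,z)^2/8vq)\le e$. By Hoeffding's inequality for sub-Gaussian variables, $|\Delta_S(y)|$ exceeds the stated threshold with probability at most $e^{-H-q}$. Integrate over $y$ and apply Markov's inequality in $S$.
\end{proof}

The second lemma is the chaining step.

\begin{lemma}\label{lem:chain}
Let $\Phi:\Omega^n\to\HH$ be $\beta$-stable. Let $\psi(x,z)=g_z(\Phi(x))$ be bounded and measurable, where each $g_z$ is $1$-Lipschitz. There is a set $\X$ with $\mu(\X)\ge1-\delta/20$ such that, for every $H\ge0$, with probability at least $1-\delta/2$ over $S$,
\[
\mu\Big\{x\in\X:\ \Big|\psi_S(x)-\int\psi_S\,d\mu\Big|>Cq^4\beta\big(1+\sqrt{H/n}\big)\Big\}\le e^{-H}.
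\]
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2n\rceil$ and $R_\ell=\lceil n/2^\ell\rceil$ for $0\le\ell\le L+1$. Then $R_{\ell-1}\le2R_\ell$ and $R_L=R_{L+1}=1$. Independently of $S$, draw $X_0\sim\mu$, and $X_{\ell+1}\sim Q_{R_\ell}(X_\ell,\cdot)$ for $\ell\le L$. Define
\begin{align*}
Y_\ell&=(X_\ell,X_{\ell+1}),&\Delta^\ell(Y_\ell,z)&=\psi(X_\ell,z)-\psi(X_{\ell+1},z)\qquad(\ell\le L),\\
Y_{L+1}&=X_{L+1},&\Delta^{L+1}(Y_{L+1},z)&=\psi(X_{L+1},z)-\textstyle\int\psi(x,z)\,d\mu(x).
\end{align*}
The increments telescope:
\begin{equation}\label{eq:tele}
\psi_S(X_0)-\int\psi_S\,d\mu=\sum_{\ell=0}^{L+1}\Delta_S^\ell(Y_\ell).
\end{equation}
Each $\Delta^\ell$ satisfies the hypothesis of Lemma~\ref{lem:transfer} with $v_\ell=Cq^2\beta^2n/R_\ell$. For $\ell\le L$ this is Lemma~\ref{lem:refresh}(a). For $\ell=L+1$ it is McDiarmid's inequality, since replacing one weighted example changes $\psi$ by at most $2\beta$.

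Let $\Y_\ell$ be the sets given by Lemma~\ref{lem:transfer}, and put
\[
\pi(x)=\bP\big[\exists\ell:Y_\ell\notin\Y_\ell\mid X_0=x\big]+\sum_{\ell=0}^L\E\big[\mathrm{err}_{R_\ell}(X_\ell)\mid X_0=x\big],\qquad\X=\{\pi\le1/4\}.
\]
Since $\int\pi\,d\mu\le(L+2)(2+26nq)e^{-q}\le\delta/80$, we have $\mu(\X)\ge1-\delta/20$.

Take $H_0=H+2$, and $H_\ell=25qR_{\ell-1}\log n+q$ for $\ell\ge1$. The thresholds $\gamma_\ell=C\sqrt{v_\ell q(H_\ell+q)/n}$ satisfy
\[
\gamma_0\le Cq^2\beta\big(1+\sqrt{H/n}\big),\qquad\gamma_\ell\le Cq^{5/2}\beta\quad(\ell\ge1).
\]
Their sum is at most $Cq^4\beta(1+\sqrt{H/n})$. With probability at least $1-(L+2)e^{-q}\ge1-\delta/2$ over $S$, every set $B_\ell=\{y\in\Y_\ell:|\Delta^\ell_S(y)|>\gamma_\ell\}$ satisfies $\bP[Y_\ell\in B_\ell]\le e^{-H_\ell}$. Fix such an $S$.

For $\ell\ge1$, apply Lemma~\ref{lem:refresh}(b) to the step from $X_{\ell-1}$ to $X_\ell$, with $h(x')=\bP[Y_\ell\in B_\ell\mid X_\ell=x']$. By the choice of $H_\ell$,
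\[
\bP[Y_\ell\in B_\ell\mid X_0=x]\le e^{-q}+\E\big[\mathrm{err}_{R_{\ell-1}}(X_{\ell-1})\mid X_0=x\big].
\]
For $\ell=0$, Markov's inequality shows that $\bP[Y_0\in B_0\mid X_0=x]\le1/4$ outside a set of measure at most $4e^{-H_0}\le e^{-H}$. For $x\in\X$ outside that set, the conditional probability that some $Y_\ell$ lies outside $\Y_\ell\setminus B_\ell$ is at most
\[
\pi(x)+1/4+(L+1)e^{-q}<1 .
\]
So some realization of the chain starts at $x$ and has $|\Delta_S^\ell(Y_\ell)|\le\gamma_\ell$ for all $\ell$. Now apply \eqref{eq:tele}.
\end{proof}

We turn to the theorem. The map $x\mapsto\Phi(x,\cdot)$ is $\beta$-stable as a map into the Hilbert space $\HH$ of square-integrable $\R^d$-valued functions of $\xi$. The function $g_z(\varphi)=\E_\xi f(\varphi(\xi);z)$ is $1$-Lipschitz on $\HH$. So Lemma~\ref{lem:chain} applies to
\[
\psi(x,z)=\E_\xi f(\Phi(x,\xi);z)
\]
and gives a set $\X$. By Gaussian concentration, $\Delta((x,\xi),z)=f(\Phi(x,\xi);z)-\psi(x,z)$ satisfies the hypothesis of Lemma~\ref{lem:transfer} with $v=1/(2d)$. This gives a set $\Y$ of pairs $(x,\xi)$. We have
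\begin{equation}\label{eq:decomp}
(F_S-F_D)(\Phi(x,\xi))=\Delta_S(x,\xi)+\Big(\psi_S(x)-\int\psi_S\,d\mu\Big)+\int\psi_S\,d\mu .
\end{equation}

\paragraph{The set $K$.} Partition $\W$ into $N\le(5n)^d$ cells of diameter at most $1/n$. For a cell $E$, let $\mu_E$ be the law of $X$ given $w\in E$. Let $K$ be the union of the cells that satisfy
\begin{enumerate}
\item[(i)] $\bP[w\in E]\ge\delta/(4N)$;
\item[(ii)] $\bP[X\notin\X\text{ or }(X,\xi)\notin\Y\mid w\in E]\le1/4$;
\item[(iii)] $\KL(\mu_E\|\mu)\le4I(w;X)/\delta$.
\end{enumerate}
By data processing, $\sum_E\bP[w\in E]\KL(\mu_E\|\mu)\le I(w;X)$. Markov's inequality then gives
\[
\bP[w\notin K]\le\delta/4+4(\delta/20+2e^{-q})+\delta/4\le\delta .
\]
By (i), $\mu_E$ has density at most $4N/\delta$ with respect to $\mu$. So every cell of $K$ satisfies
\[
\KL(\mu_E\|\mu)\le I_*:=\min\{4I(w;X)/\delta,\ \log(4N/\delta)\}.
\]

\paragraph{Uniform convergence on $K$.} Apply Lemma~\ref{lem:chain} with $H=4(I_*+1)$, and Lemma~\ref{lem:transfer} with $H'=\log N+q$. Denote their exceptional sets by $B\subseteq\X$ and $B'\subseteq\Y$. The last term of \eqref{eq:decomp} is a centered average of i.i.d.\ variables in $[-1,1]$. Thus, with probability at least $1-\delta/2-3e^{-q}\ge1-\delta$ over $S$, the conclusions of both lemmas hold and that term is at most $\sqrt{2q/n}$ in absolute value. Fix such an $S$, and a cell $E$ of $K$.

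Data processing for the indicator of $B$, and condition (i), give
\[
\mu_E(B)\le\frac{I_*+\log2}{H}\le\frac14,\qquad
\bP[(X,\xi)\in B'\mid w\in E]\le\frac{4Ne^{-H'}}{\delta}\le\frac14 .
\]
Together with (ii), these show that $E$ contains a point $\Phi(x,\xi)$ with $x\in\X\setminus B$ and $(x,\xi)\in\Y\setminus B'$. The function $F_S-F_D$ is $2$-Lipschitz, so \eqref{eq:decomp} yields
\[
\sup_E|F_S-F_D|\le C\sqrt{\frac{q(H'+q)}{dn}}+Cq^4\beta\big(1+\sqrt{H/n}\big)+\sqrt{\frac{2q}n}+\frac2n .
\]
Finally, $H'\le Cqd$ and $H\le C(1+q\min\{d,I(w;X)/\delta\})$, which gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}

\paragraph{Stability.} The function $\hat F$ is convex and $2/\eta$-smooth, so $w\mapsto w-\eta\nabla\hat F(w)$ is nonexpansive (see \cite{HRS}). So is the projection. Changing $s_j$ by $\Delta$ changes each update by at most $2\eta|\Delta|/n$. Hence $\bar w$ is $\beta$-stable with
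\[
\beta=\frac{2\eta T}{n}\le\frac{9}{\eps n}.
\]
Replacing the noise $\xi=(\xi_t)_t$ by $\xi'$ moves $\bar w$ by at most $\sigma\sum_t\|\xi_t-\xi'_t\|\le\sigma\sqrt T\|\xi-\xi'\|$. So $\bar w$ is $d^{-1/2}$-Lipschitz in $\xi$.

\paragraph{Excess risk.} Let $w^\star$ minimize $F_D$ on $\W$. Since $\|\nabla\hat F\|\le2$,
\[
\E\|w_{t+1}-w^\star\|^2\le\E\|w_t-w^\star\|^2-2\eta\,\E[\hat F(w_t)-\hat F(w^\star)]+4\eta^2+\sigma^2d .
\]
Sum over $t$, and use convexity, $T\sigma^2d\le1$ and $\E\hat F(w^\star)\le F_D(w^\star)$. This gives
\[
\E\hat F(\bar w)\le F_D(w^\star)+\frac1{\eta T}+2\eta .
\]
Let $\bar w^{(j)}$ be the output when $s_j$ is set to zero. It is independent of $(z_j,s_j)$ and within $\beta$ of $\bar w$. Since $\E[2s_j]=1$,
\[
\E[2s_jf^\eta(\bar w;z_j)]\ge\E f^\eta(\bar w^{(j)};z_j)-\beta\ge\E F_D(\bar w^{(j)})-\frac\eta2-\beta\ge\E F_D(\bar w)-\frac\eta2-2\beta .
\]
Averaging over $j$, the excess risk is at most $1/(\eta T)+5\eta/2+2\beta\le\eps/4+\eps/4+\eps/2$.

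\paragraph{Uniform convergence.} For $\sigma=0$, apply Claim~\ref{cl:ball}. For $\sigma=(Td)^{-1/2}$, we bound the information one step at a time, in the manner of \cite{PJL}. Let $V$ be the sequence of iterates before projection, and write $X_j=(z_j,s_j)$. The $X_j$ are independent, so
\[
I(\bar w;X)\le I(V;X)\le\sum_jI(V;X_j\mid X_{-j}).
\]
The $j$-th term is at most the expected divergence of the law of $V$ given $X$ from its law when $s_j$ is set to zero. Given the same past, the two laws of the next iterate are Gaussian with covariance $\sigma^2I_d$, and their means are at most $2\eta/n$ apart. By the chain rule for divergence,
\[
I(\bar w;X)\le n\,T\,\frac{(2\eta/n)^2}{2\sigma^2}=\frac{n\beta^2d}{2}.
\]
Theorem~\ref{thm:stab} with $\delta=1/10$ gives $\gamma\le C\log^5n\,(1/\sqrt n+\beta+\beta^2\sqrt d)$. Since $\beta\le9/(\eps n)\le C/\sqrt n$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}

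We combine random penalties, as in \cite{SSSS,Fel}, with a Gaussian fingerprinting argument. For a sufficiently large constant $C_1$, set
\[
\lambda=8\cdot10^4\,\eps,\qquad k=\min\Big\{n,\ \Big\lfloor\frac d{C_1\lambda^2n^2\log n}\Big\rfloor\Big\}.
\]
The minimum in the theorem is at most $1$, and if $k=0$ it is at most $C/(\eps n)\le C\eps$. So the theorem is trivial unless $\lambda\le1$ and $k\ge1$, which we now assume. It suffices to prove that
\begin{equation}\label{eq:goal}
4\gamma\ge\frac{0.09\sqrt k}{\lambda n}-410\,\eps .
\end{equation}

\paragraph{The distribution.} Let $p=1/(1000n^2)$, $M=\lceil10^6n^2p^{-k}\rceil$ and $\rho=1/(100\lambda n)$. Draw independent vectors $u,a_1,\dots,a_M\sim N(0,I_d/(4d))$. An example is an independent triple $(j,y,V)$. Here $j$ is uniform on $[M]$, $y$ is a uniform sign, and $V\subseteq[M]$ contains each index independently with probability $p$. Its loss on $\W$ is
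\[
f(w)=\frac14\Big(\frac\lambda2\|w\|^2-\ip{w}{\lambda u+ya_j}+\dist(w,\mathcal C_V)\Big),\qquad
\mathcal C_V=\{v:|\ip{v}{a_i}|\le\rho\ \text{ for all }i\in V\}.
\]
We have $\log M\le Ck\log n$, $\lambda n\ge1$ and $d\ge C_1\lambda^2n^2k\log n$. By Gaussian tail bounds, with probability at least $0.999$,
\begin{equation}\label{eq:vectors}
0.4\le\|u\|\le0.6,\qquad\|a_i\|\le1\ \text{ and }\ |\ip{u}{a_i}|\le\rho\quad\text{for all }i\in[M].
\end{equation}
In that case every loss is convex, is $1$-Lipschitz on $\W$ and vanishes at $0$. Also $u\in\mathcal C_V$ for every $V$, and so
\begin{equation}\label{eq:excess}
4\big(F_D(w)-F_D(u)\big)=\frac\lambda2\|w-u\|^2+G(w),\qquad G(w):=\E_V\dist(w,\mathcal C_V)\ge0 .
\end{equation}
So that the learner is always defined, let it return $0$ on inputs that are not valid losses. For now, probabilities include the draw of the vectors.

\paragraph{The output correlates with its noise.} Let $w$ be the output on a training sample $(j_l,y_l,V'_l)_{l\le n}$, and write $b_l=y_la_{j_l}$. Given \eqref{eq:vectors}, Markov's inequality shows that \eqref{eq:excess} is at most $400\eps$ with probability at least $0.99$. In that case
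\begin{equation}\label{eq:accurate}
G(w)\le400\eps,\qquad\|w-u\|\le0.1,\qquad\ip{w}{u}\ge0.12 .
\end{equation}
With probability at least $1-n^2/M-n^2p\ge0.998$, the $j_l$ are distinct and none belongs to $\bigcup_lV_l'$. Condition on any indices, signs and sets with this property. Then $u,b_1,\dots,b_n$ are i.i.d.\ Gaussian vectors. The input of the learner is determined by the vectors $\lambda u+b_l$ and by those $a_i$ with $i\in\bigcup_lV'_l$.

The vector $r=u-\lambda\sum_lb_l$ is uncorrelated with all of these, and hence independent of $w$. Therefore
\[
\E\ip{w}{r}^2\le\frac{1+\lambda^2n}{4d}\le\frac1{C_1},
\]
and $|\ip{w}{r}|\le0.02$ with probability at least $0.999$. Combined with \eqref{eq:accurate}, this gives
\begin{equation}\label{eq:finger}
\Big\langle w,\sum_lb_l\Big\rangle\ge\frac{0.1}\lambda .
\end{equation}

\paragraph{A typical sample that detects the correlation.} Let $\Lambda_i=\{i,\dots,i+k-1\}$, with indices taken modulo $n$. Draw a fresh sample $(\tilde j_i,\tilde y_i,\tilde V_i)_{i\le n}$, and let $S$ be the sample obtained by replacing each $\tilde V_i$ with
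\[
V_i=\tilde V_i\cup\{j_l:l\in\Lambda_i\}.
\]
We claim that the triples of $S$ are within total variation $0.001$ of an i.i.d.\ sample. The sets $V_i$ arise through $n$ independent operations, each of which adds one uniformly random index to $k$ prescribed sets. Applied to the i.i.d.\ law, one operation produces the density
\[
\frac1{Mp^k}\,\#\{j:\ j\text{ belongs to all $k$ prescribed sets}\}.
\]
This density has mean $1$ and variance at most $1/(Mp^k)$. By the triangle inequality and data processing, the $n$ operations together change the law by at most $n/\sqrt{Mp^k}\le0.001$, as claimed.

Let $v_i=\sum_{l\in\Lambda_i}b_l$. When the $j_l$ are distinct, $v_i\sim N(0,kI_d/(4d))$, so $\max_i\|v_i\|\le\sqrt k$ with probability at least $0.999$. Every $v\in\mathcal C_{V_i}$ has $\ip{v}{v_i}\le k\rho$, and hence $\sqrt k\,\dist(w,\mathcal C_{V_i})\ge\ip{w}{v_i}-k\rho$. Each $l$ belongs to exactly $k$ of the sets $\Lambda_i$, so \eqref{eq:finger} gives
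\[
\frac1n\sum_i\dist(w,\mathcal C_{V_i})\ge\sqrt k\Big(\frac{0.1}{\lambda n}-\rho\Big)=\frac{0.09\sqrt k}{\lambda n}.
\]
The signs $\tilde y_i$ are independent of everything else. Given \eqref{eq:vectors}, Chebyshev's inequality shows that $|\frac1n\sum_i\tilde y_i\ip{w}{a_{\tilde j_i}}|\le10/\sqrt n\le10\eps$ with probability at least $0.99$.

Adding the failure probabilities, we find that with probability at least $0.97$, \eqref{eq:vectors} holds and
\begin{equation}\label{eq:gap}
4\big(F_S(w)-F_D(w)\big)=\frac1n\sum_i\dist(w,\mathcal C_{V_i})-G(w)-\frac1n\sum_i\tilde y_i\ip{w}{a_{\tilde j_i}}\ge\frac{0.09\sqrt k}{\lambda n}-410\eps .
\end{equation}
Fix vectors that satisfy \eqref{eq:vectors} and for which \eqref{eq:gap} has conditional probability at least $0.97$. They determine a finitely supported distribution $D$. Let $K$ be the set that Definition~\ref{def:uc} provides for $D$.

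The output $w$ lies in $K$ with probability at least $0.9$. The triples of $S$ are independent of the vectors, so $\sup_K|F_S-F_D|\le\gamma$ with probability at least $0.899$. These two events and \eqref{eq:gap} therefore hold together with positive probability, which proves \eqref{eq:goal}. \qed

\end{document}
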